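# Eigenvalues of Hyperbounded Markov Operators: The Norm as a Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov operator $P$ that maps $L^2$ into $L^q$ for some $q>2$ has only finitely many eigenvalues near the unit circle. We ask where they can lie when nothing but the norm is known. Put $\kappa=\frac12-\frac1q$ and suppose $\|P\|_{2\to q}\le n^{\kappa}$. For each point of the unit circle we determine, up to absolute constants, how close the spectrum can come to it and how large the resolvent can be there. The answer depends on the rational approximations of the angle, and $n$ takes the place of the number of states in Karpelevich's theorem on stochastic matrices. Every spectral value of $P$ is an eigenvalue of a stochastic matrix of order $O(n/\sqrt\kappa)$, and this order is optimal for all $n$ and $q$. We also find the exact angles at which the admissible region meets the circle. Neither reversibility nor ergodicity is assumed.

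## 1. Introduction

**Motivation.** An eigenvalue $\rho e^{2\pi i\theta}$ of a Markov operator describes an oscillation of frequency $\theta$ that survives for about $1/(1-\rho)$ steps. Naeem and Pajic (2022) derive concentration for non-reversible random dynamical systems from a transport-entropy inequality and the norm condition $\|P\|_{2\to q}<e^{\frac12(\frac12-\frac1q)}$. They ask which norm conditions exclude periodicity. Periodicity is the extreme case $\rho=1$, whereas a trajectory of finite length is affected just as much by an eigenvalue slightly inside the circle. This suggests a wider question: *for a given norm, small or large, which oscillations are possible, and how long can they last?*

**Related Literature and Outline of Paper.** Miclo (2015) proved that reversible, ergodic, hyperbounded Markov operators have a spectral gap, as conjectured by Simon and Høegh-Krohn (1972). He also gave quantitative eigenvalue bounds. Earlier, Gross (1972) bounded the multiplicity of the eigenvalue $1$ by the norm, and Wang (2004) obtained a gap under a numerical norm condition. Without reversibility, Glück (2020) showed that the essential spectral radius is below one, uniformly in terms of the norm. That result does not locate the isolated eigenvalues. Cohen and Lin (2022) studied the period and obtained aperiodicity from $\|P\|_{2\to q}<2^{\frac12-\frac1q}$ for $q=3,4$.

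For chains with a given number of states, our question is Kolmogorov's problem. It was solved by Dmitriev and Dynkin (1946) and Karpelevich (1951); see also Kirkland, Laffey and Šmigoc (2020). Verbeken and Ginis (2026a) give uniform asymptotics for the distance of the Karpelevich region from the circle. The same authors (2026b) describe the doubly stochastic region of Perfect and Mirsky (1965) near roots of unity. These results use the fact that an eigenvector takes finitely many values, which fails in our setting. We know of no earlier estimate, in terms of the norm, of how the admissible modulus depends on the argument.

Section 2 counts the clusters formed by the phase of an approximate eigenfunction. Section 3 deduces the resolvent bound, shows by examples that it is sharp, and compares the resulting region with that of stochastic matrices. Section 4 lists what remains open, and the Appendix records the classical facts we use.

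**Further implications of the analysis: detecting oscillations from one trajectory.** To test an observable $r$ for a component of frequency $\theta$, one forms the average $\frac1N\sum_{j<N}e^{-2\pi ij\theta}r(x_j)$. Corollary 8 gives the worst-case order of its mean square. No mixing time enters the bound.

**Notations.** We write $e(\theta)=e^{2\pi i\theta}$ and $y_+=\max(y,0)$. For $z\ne0$, the phase $\operatorname{ph}z\in\mathbb R/\mathbb Z$ is defined by $z=|z|e(\operatorname{ph}z)$. The spectrum on complex $L^2$ is $\sigma(P)$. The set of all eigenvalues of $k\times k$ stochastic matrices is $\Theta_k$, and $\Pi_k$ is the convex hull of the $k$-th roots of unity. A point $\sum_jp_je(j/k)$ of $\Pi_k$ is an eigenvalue of the random walk on $\mathbb Z/k$ with step law $(p_j)$, with eigenfunction $x\mapsto e(x/k)$. Thus $\Pi_k\subset\Theta_k$.

### 1.1 Problem Statement

Fix $q\in(2,\infty)$ and a real number $n\ge1$, and put $\kappa=\frac12-\frac1q$. Let $\mathcal M(n,q)$ be the class of pairs $(P,\mu)$ in which $P$ is a Markov kernel on an arbitrary state space, $\mu$ is an invariant probability measure, and
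$$\|P\|_{L^2(\mu)\to L^q(\mu)}\le n^{\kappa}.$$
We denote the stationary chain by $(x_j)_{j\ge0}$. The problem is to describe
$$\Lambda(n,q)=\bigcup_{(P,\mu)\in\mathcal M(n,q)}\sigma(P).$$

For the uniform measure on $k$ points, $\|g\|_q\le k^\kappa\|g\|_2$. Hence the class contains every doubly stochastic matrix of order $k\le n$, and $\Pi_k\subset\Lambda(n,q)$ for these $k$.

### 1.2 Contribution and Main Results

Define
$$D(\theta)=\min\left\{\frac{\kappa}{n^2},\ \min_{\substack{a,b\in\mathbb Z\\ 1\le b\le 2n}}\left(\frac1n\Big|\theta-\frac ab\Big|+\frac{\kappa\,(b-n)_+}{n^3}\right)\right\}.\tag{1}$$
Our main result (Theorems 6 and 12) is that, for all $n$, $q$ and $\theta$,
$$2^{-21}D(\theta)\ \le\ \operatorname{dist}\big(e(\theta),\Lambda(n,q)\big)\ \le\ 160\,D(\theta).\tag{2}$$
The lower bound holds in the stronger form of a resolvent estimate. The constants have not been optimized.

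For instance, let $\|P\|_{2\to4}\le K$. An oscillation whose frequency is the golden ratio can last on the order of $K^{12}$ steps and no longer. At frequency $1/(4K^4)$ the corresponding order is $K^8$. An oscillation can last forever exactly when its frequency is a fraction with denominator at most $K^4$.

Theorem 13 shows that the least $k$ with $\Lambda(n,q)\subset\Theta_k$ is of order $n/\sqrt\kappa$. Theorem 15 gives the exact corner angles of $\Lambda(n,q)$ on the unit circle, which do not depend on $q$.

## 2. Phase Distributions, Heavy Arcs and Rational Approximation

Throughout this section we fix $(P,\mu)\in\mathcal M(n,q)$, a real $\theta$, and a function $f$ with $\|f\|_2=1$. Put
$$\epsilon=\|Pf-e(\theta)f\|_2,\qquad Y=e(\theta)f(x_0),\qquad Z=f(x_1).$$
Then
$$\big\|\mathbb E[Z-Y\mid x_0]\big\|_2=\epsilon,\qquad \mathbb E|Z-Y|^2=2-2\operatorname{Re}\langle Pf,e(\theta)f\rangle\le2\epsilon.\tag{3}$$

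Let $\nu$ be the law of $\operatorname{ph}f$ under the probability measure $|f|^2d\mu$. We also regard $\nu$ as a periodic measure on $\mathbb R$. Let $B$ be the $1$-periodic function equal to $x^2-x$ on $[0,1]$, and put
$$G(x)=-\frac12\int_{\mathbb R/\mathbb Z}B(x-y)\,d\nu(y).$$
Then $G$ is continuous and periodic, and $G''=\nu-1$ in the sense of distributions. Set
$$V_h(x)=G(x+h)-G(x),\qquad \omega(h)=\int_0^1|V_h(x)|\,dx.$$
The function $\omega$ is even, $1$-periodic and subadditive. It measures how far $\nu$ is from being invariant under rotation by $h$.

**Lemma 1.** $\omega(\theta)\le4\epsilon$.

*Proof.* Let $\psi\in C^2(\mathbb R/\mathbb Z)$ be real, with $\psi(0)=0$ and $|\psi''|\le1$. Since $\psi'$ vanishes somewhere, $|\psi'|\le\frac12$ and $|\psi|\le\frac14$. Put $\Psi(z)=|z|^2\psi(\operatorname{ph}z)$. Away from $0$, its Hessian in the orthonormal polar frame is
$$\begin{pmatrix}2\psi&\psi'/(2\pi)\\ \psi'/(2\pi)&2\psi+\psi''/(4\pi^2)\end{pmatrix},$$
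which has norm less than $1$. The gradient is continuous and vanishes at $0$. It is therefore $1$-Lipschitz on $\mathbb C$, and $|\nabla\Psi(z)|\le|z|$. Taylor's formula, conditioning on $x_0$, and (3) give
$$|\mathbb E\Psi(Z)-\mathbb E\Psi(Y)|\le\big|\mathbb E[\nabla\Psi(Y)\cdot(Z-Y)]\big|+\tfrac12\mathbb E|Z-Y|^2\le2\epsilon.$$
On the other hand,
$$\mathbb E\Psi(Z)-\mathbb E\Psi(Y)=\int_{\mathbb R/\mathbb Z}[\psi(x)-\psi(x+\theta)]\,d\nu(x)=\int_0^1V_\theta(x)\psi''(x+\theta)\,dx.$$
Every continuous periodic $g$ with $|g|\le1$ equals a constant plus $2\psi''$ for such a $\psi$. As $V_\theta$ has mean zero, duality finishes the proof. ∎

Let $\phi(s)=2\sin^2(\pi s)$ on $[0,1]$ and $\phi=0$ elsewhere. Then $\phi$ is $C^1$, $\int\phi=1$, $|\phi'|\le2\pi$, and $|\phi''|\le4\pi^2$ almost everywhere.

**Definition 2.** For $0<H\le\frac12$ put
$$w_H(t)=\frac1H\int_{\mathbb R}\phi\Big(\frac{x-t}H\Big)\,d\nu(x).$$
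The open arc $(t,t+H)$ of $\mathbb R/\mathbb Z$ is *heavy* if $w_H(t)\ge\frac12$.

### 2.1 Counting Heavy Arcs

Hyperboundedness limits the number of heavy arcs. The proof cuts $f$ into angular sectors. This localization idea comes from the higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan (2014), on which Miclo's proof relies.

**Lemma 3.** If there are $k$ disjoint heavy arcs of length $H$, then $\kappa(k-n)H^3\le\epsilon$.

*Proof.* Let the arcs be $(t_i,t_i+H)$. Define $F_i(z)=|z|\sin(\pi s)$ if $\operatorname{ph}z=t_i+sH$ with $0<s<1$, and $F_i(z)=0$ otherwise. Each $F_i$ is continuous, and on its sector
$$|\nabla F_i|^2=\sin^2(\pi s)+\frac{\cos^2(\pi s)}{4H^2}\le\frac1{4H^2}.$$
Any segment splits into finitely many pieces, on each of which at most one $F_i$ varies. So $(F_1,\dots,F_k):\mathbb C\to\mathbb R^k$ is Lipschitz with constant $1/(2H)$, and (3) gives
$$\sum_i\mathbb E|F_i(Z)-F_i(Y)|^2\le\frac{\epsilon}{2H^2}.\tag{4}$$

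Put $u_i=F_i(e(\theta)f)$, $v_i=F_i(f)$ and $\mu_i=\mu(u_i\ne0)$. Then $\sum_i\mu_i\le1$ and $\|v_i\|_2^2=\frac H2w_H(t_i)\ge\frac H4$. Hölder's inequality gives $\|1_{\{u_i\ne0\}}Pv_i\|_2\le\mu_i^\kappa\|Pv_i\|_q$. Since $P$ is also a contraction on $L^2$,
$$\langle u_i,Pv_i\rangle\le\rho_i\|u_i\|_2\|v_i\|_2,\qquad\rho_i=\min\{1,(n\mu_i)^\kappa\}.$$
Hence the $i$-th term of (4) is at least
$$\|u_i\|_2^2+\|v_i\|_2^2-2\rho_i\|u_i\|_2\|v_i\|_2\ \ge\ (1-\rho_i^2)\|v_i\|_2^2\ \ge\ \frac H4(1-\rho_i^2).$$
By concavity, $y^{2\kappa}\le1+2\kappa(y-1)$ for $y\ge0$, so $1-\rho_i^2\ge2\kappa(1-n\mu_i)$. Summing over $i$ gives $\frac12\kappa H(k-n)\le\epsilon/(2H^2)$. ∎

In the opposite direction, approximate rotation invariance produces heavy arcs.

**Lemma 4.** For $0<H\le\frac12$ there are at least $\frac1H-2-200\,\omega(H)/H^3$ disjoint heavy arcs of length $H$.

*Proof.* Since $G''=\nu-1$,
$$w_H(t)=1+H^{-3}\int G(x)\,\phi''\Big(\frac{x-t}H\Big)dx.$$
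Taking a difference in $t$, and then an average in $t$, gives
$$|w_H(t+h)-w_H(t)|\le\frac{4\pi^2}{H^3}\int_t^{t+H}|V_h|\qquad(h\in\mathbb R),\tag{5}$$
$$\frac1H\int_y^{y+H}w_H(t)\,dt=1-\frac1{H^3}\int V_H(x)\,\phi'\Big(\frac{x-y}H\Big)dx\ \ge\ 1-\frac{2\pi}{H^3}\int_y^{y+H}|V_H|.\tag{6}$$

Cut $[0,1]$ into at most $1+100\,\omega(H)/H^3$ intervals, on each of which $\int|V_H|\le H^3/100$. It suffices to find at least $(z-y)/H-2$ disjoint heavy arcs inside each such interval $[y,z]$. We may assume $z-y>2H$.

By (6), some $t\in[y,y+H]$ has $w_H(t)\ge1-2\pi/100$. Telescoping (5) with $h=H$ gives
$$w_H(t+jH)\ge1-\frac{2\pi+4\pi^2}{100}>\frac12\qquad\text{for }0\le j<\Big\lfloor\frac{z-t}H\Big\rfloor.$$
The corresponding arcs are disjoint, lie in $[y,z]$, and number at least $(z-y)/H-2$. ∎

The next lemma gives a count with no loss. This is what produces the exact threshold $b\le n$ in (1).

**Lemma 5.** Let $m\ge1$ be an integer, and let $\delta$ be the distance from $\theta$ to the fractions with denominator at most $m$. Suppose $\delta>0$ and $\omega(\theta)\le2^{-17}\delta/m$. Then there are $m+1$ disjoint heavy arcs of a common length $H\ge1/(8m)$.

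*Proof.* Choose integers $a$ and $1\le b\le m$ minimizing $h=|b\theta-a|$. Minimality gives $\gcd(a,b)=1$. The definition of $\delta$, Dirichlet's theorem (A2) and subadditivity give
$$b\delta\le h\le\frac1{m+1},\qquad\omega(h)\le b\,\omega(\theta)\le2^{-17}\,\frac{b\delta}m.$$

*Case 1: $h\le\frac1{4m}$.* Choose a multiple $H=jh$ in $(\frac1{8m},\frac1{4m}]$. Then $\omega(H)\le j\,\omega(h)\le2^{-17}H/m$, so
$$200\,\omega(H)/H^3\le200\cdot64\cdot2^{-17}m<m.$$
Lemma 4 gives more than $3m-2\ge m$ arcs.

*Case 2: $h>\frac1{4m}$ and $\delta\le8/m^2$.* Take $H=h$. The function $w_H$ has mean one, so $w_H(t)\ge1$ for some $t$. By minimality of $h$, the arcs $(t+j\theta,\,t+j\theta+h)$ with $0\le j\le m$ are disjoint modulo $1$. Telescoping (5) with shift $\theta$ along these arcs gives
$$w_H(t+j\theta)\ge1-4\pi^2h^{-3}\omega(\theta)\ge1-4\pi^2\cdot64\cdot8\cdot2^{-17}>\tfrac12.$$
So all $m+1$ arcs are heavy.

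*Case 3: $h>\frac1{4m}$ and $\delta>8/m^2$.* From $b\delta<1/m$ we get $b<m/8$. Let $s=\pm1$ be the sign of $b\theta-a$. As $a$ and $b$ are coprime, there are integers $a',b'$ with $a'b-ab'=s$ and $m-b<b'\le m$. Put $d=1/h-m$. Using $b'>m/2$ and $h<1/m$, we obtain
$$\delta\le\Big|\theta-\frac{a'}{b'}\Big|=\frac{1-b'h}{bb'}\le\frac{h(d+b)}{bb'}\le\frac{2(d+b)}{bm^2}.$$
Since $\delta>8/m^2$, this forces $d>3b\ge3$, and then $b\delta\le3d/m^2$. Therefore
$$200\,\omega(h)/h^3\le200\cdot64\cdot3\cdot2^{-17}d<d/3.$$
Lemma 4 with $H=h$ gives at least $m+\frac23d-2>m$ arcs. ∎

## 3. Hyperboundedness Confines the Spectrum to a Karpelevich-Type Region

**Theorem 6.** Let $(P,\mu)\in\mathcal M(n,q)$ and $D(\theta)>0$. Then $e(\theta)\notin\sigma(P)$ and
$$\big\|(e(\theta)I-P)^{-1}\big\|_{2\to2}\le\frac{2^{21}}{D(\theta)}.$$
In particular, the lower bound in (2) holds.

*Proof.* Write $D=D(\theta)$. By (A1), it suffices to show that every unit vector $f$ has $\epsilon\ge2^{-21}D$. Put
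$$m=\Big\lfloor n+\frac{n^3D}{2\kappa}\Big\rfloor.$$
Since $D\le\kappa/n^2$, we have $1\le m\le3n/2$. For $b\le m$ we have $\kappa(b-n)_+/n^3\le D/2$, so (1) gives $|\theta-a/b|\ge nD/2$ for all $a$. In the notation of Lemma 5, it follows that $\delta/m\ge D/3$.

Suppose $\epsilon<2^{-21}D$. Lemma 1 gives $\omega(\theta)\le2^{-19}D\le2^{-17}\delta/m$. Lemmas 5 and 3 then yield
$$\epsilon\ge\frac{\kappa(m+1-n)}{(8m)^3}\ge\frac{n^3D/2}{(12n)^3}=\frac D{3456},$$
a contradiction. ∎

**Remark 7.** If $n<2$, then $D$ vanishes only at integers, so $P$ is aperiodic for every $q>2$. This covers the condition $n<\sqrt e$, for which Naeem and Pajic conjectured aperiodicity and a spectral gap when $2<q<3$.

That special case also follows from a standard median argument. If $g$ is real with median zero, duality and Hölder's inequality give $\|P^*g_\pm\|_2\le(n/2)^\kappa\|g_\pm\|_2$ for its positive and negative parts. Since $\langle P^*g_+,P^*g_-\rangle\ge0$, the same bound holds for $g$. Subtracting $\mu(g)^2$ from the squared inequality gives $\operatorname{Var}(P^*g)\le(n/2)^{2\kappa}\operatorname{Var}(g)$. The substance of Theorem 6 lies in the range $n\ge2$, where the norm alone gives no lower bound on the spectral gap.

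**Corollary 8.** If $(P,\mu)\in\mathcal M(n,q)$ and $D(\theta)>0$, then for every $r\in L^2(\mu)$ and $N\ge1$,
$$\mathbb E\Big|\frac1N\sum_{j=0}^{N-1}e(-j\theta)\,r(x_j)\Big|^2\le\frac{2^{23}\|r\|_2^2}{N\,D(\theta)}.$$

*Proof.* We follow the argument that Chatterjee (2023) uses at frequency zero. With $T=e(-\theta)P$,
$$\mathbb E\Big|\sum_{j<N}e(-j\theta)r(x_j)\Big|^2=2\operatorname{Re}\sum_{L=1}^N\big\langle(I-T^L)(I-T)^{-1}r,r\big\rangle-N\|r\|_2^2.\tag{7}$$
Now use $\|I-T^L\|\le2$ and Theorem 6. ∎

### 3.1 Examples and Sharpness

Two of our examples use a Nash-type estimate. Let $-A$ generate a symmetric Markov semigroup, let $\beta>0$, and let $u=e^{-\kappa\beta A}g$ with $\|u\|_2=1$. By the spectral theorem and concavity,
$$\|g\|_2^2\ge1+2\kappa\beta\langle Au,u\rangle\ge(1+\beta\langle Au,u\rangle)^{2\kappa}.$$
Also $\|u\|_q\le\|u\|_\infty^{2\kappa}$. Hence
$$\|e^{-\kappa\beta A}\|_{2\to q}^{1/\kappa}\le\sup_{\|u\|_2=1}\frac{\|u\|_\infty^2}{1+\beta\langle Au,u\rangle}.\tag{8}$$

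**Example 9 (linear Gaussian system).** On $\mathbb C$, let $x_{j+1}=\rho\,e(\theta)x_j+\eta_j$, with iid standard complex Gaussian noise and $\rho=(q-1)^{-1/2}$. The operator is a rotation composed with an Ornstein–Uhlenbeck operator, so $\|P\|_{2\to q}=1$ by (A3). The function $x\mapsto x$ has eigenvalue $\rho\,e(\theta)$. Since $\rho^2=\frac{1-2\kappa}{1+2\kappa}$, we have $1-\rho\le2\kappa$.

**Example 10 (noisy rotation).** Let $n\ge2$ and $\beta=\frac1{4(n-1)^2}$. On $\mathbb R/\mathbb Z$, let $x_{j+1}=x_j+\theta+\eta_j$ with iid $\eta_j\sim\mathcal N(0,2\kappa\beta)$. The operator is a rotation composed with $e^{-\kappa\beta A}$, where $A=-d^2/dx^2$.

If $\|u\|_2=1$ and $y=\|u'\|_2$, then $\|u\|_\infty^2\le1+\frac12\int\big|(|u|^2)'\big|\le1+y$. As
$$\frac{1+y}{1+\beta y^2}\le1+\frac1{2\sqrt\beta}=n,$$
the chain belongs to $\mathcal M(n,q)$ by (8). The function $e(x)$ has eigenvalue $e(\theta)\exp\big(-\pi^2\kappa/(n-1)^2\big)$.

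Use Example 9 for $n<2$ and Example 10 for $n\ge2$. In both cases there is $\rho_0\in(0,1)$ such that
$$1-\rho_0\le\frac{4\pi^2\kappa}{n^2},\quad\text{and every point of modulus }\rho_0\text{ is an eigenvalue in the class }\mathcal M(n,q).\tag{9}$$

**Example 11 (a cycle that is slightly too long).** Let $b$ be an integer with $n<b\le5n/4$. On $\mathbb Z/b$ with the uniform measure, take
$$\langle Au,u\rangle=\frac1b\sum_x|u(x+1)-u(x)|^2,\qquad\beta=\frac{5(b-n)}{2n}.$$
Suppose $\|u\|_2=1$ and $\|u\|_\infty^2>n$. Then $|u|^2>4b/5$ at one point, and $|u|^2<b/5$ at all others. Two terms of the sum exceed $b/5$, so $1+\beta\langle Au,u\rangle\ge b/n$. Since $\|u\|_\infty^2\le b$, the supremum in (8) is at most $n$.

Composing $e^{-\kappa\beta A}$ with a random walk on $\mathbb Z/b$ preserves this norm bound. Hence $\rho_1z$ is an eigenvalue in the class for every $z\in\Pi_b$, where
$$\rho_1=\exp\big(-4\kappa\beta\sin^2(\pi/b)\big)\ge1-\frac{10\pi^2\kappa(b-n)}{n^3}.$$

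**Theorem 12.** For every $\theta$, some pair in $\mathcal M(n,q)$ has an eigenvalue within $160\,D(\theta)$ of $e(\theta)$. If $n\ge4$, the eigenvalue can be taken on the segment $[0,e(\theta)]$.

*Proof.* If $D(\theta)\ge\kappa/(4n^2)$, use (9) and $16\pi^2<160$. Otherwise the minimum in (1) is attained at some $a/b$ with $b\le5n/4$.

Put $k=b\lfloor n/b\rfloor$ if $b\le n$, and $k=b$ if $b>n$. In both cases $b$ divides $k$ and $k>n/2$. By Lemma 16 in the Appendix, some $z\in\Pi_k$ satisfies
$$|e(\theta)-z|\le\frac{66}n\Big|\theta-\frac ab\Big|.$$
If $n\ge4$, then $k\ge3$ and $z$ can be taken on $[0,e(\theta)]$. For $b\le n$ we have $k\le n$, so $z$ is an eigenvalue in the class. For $b>n$, use the eigenvalue $\rho_1z$ of Example 11. ∎

This proves (2). It also shows that Corollary 8 has the optimal order for $n\ge4$. Indeed, if $r$ is a unit eigenfunction for the eigenvalue $\rho\,e(\theta)$ of Theorem 12, then (7) divided by $N$ tends to $\frac{1+\rho}{1-\rho}\ge\frac1{160D(\theta)}$.

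### 3.2 Comparison with Stochastic Matrices

**Theorem 13.** Every $\lambda\in\Lambda(n,q)$ lies in $\Pi_k$ for some $k\le2^{27}n/\sqrt\kappa$. Conversely, if $\Lambda(n,q)\subset\Theta_k$, then $k\ge n/(5\sqrt\kappa)$.

*Proof.* Write $\lambda=\rho\,e(\theta)$ with $\rho\ge0$. By (2), $1-\rho\ge2^{-21}D(\theta)$. By Lemma 16, it suffices to find $k\ge3$ in the stated range with
$$\frac{33}k\operatorname{dist}\big(\theta,\tfrac1k\mathbb Z\big)\le2^{-21}D(\theta).$$
If $D(\theta)=\kappa/n^2$, take $k=\lceil2^{13}n/\sqrt\kappa\rceil$ and bound the distance by $1/(2k)$. Otherwise $D(\theta)\ge|\theta-a/b|/n$ for some $a$ and some $b\le2n$. In that case, let $k$ be the least multiple of $b$ that is at least $33\cdot2^{21}n$.

For the converse, (9) shows that $k\ge2$ and $\rho_0e^{i\pi/k}\in\Theta_k$. Applying (A4) to this point gives $\rho_0\le\cos(\pi/k)\le1-2/k^2$. Thus $2/k^2\le4\pi^2\kappa/n^2$, which gives the claim. ∎

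**Remark 14.** The region is not contained in Karpelevich's region of order $n$ itself. For fixed $q$ and all large integers $n$, the modulus in Example 10 exceeds $\cos(\pi/n)$, because $\kappa<\frac12$. So $\Lambda(n,q)\not\subset\Theta_n$. At the points of contact with the circle, however, matrices of order at most $n$ give the exact answer to first order.

**Theorem 15.** Let $n\ge2$, let $\zeta$ be a primitive $b$-th root of unity with $b\le n$, and put $k=b\lfloor n/b\rfloor$. Then
$$\limsup_{\substack{\lambda\to\zeta\\ \lambda\in\Lambda(n,q)\setminus\{\zeta\}}}\frac{|\arg(\lambda/\zeta)|}{1-|\lambda|}=\cot\frac\pi k.$$

The proof recovers, in a limit, the invariant polygon used by Dmitriev and Dynkin. For doubly stochastic matrices, Verbeken and Ginis (2026b) obtain a local description by taking limits of eigenvectors. Here we must first show that the limiting distribution has finite support.

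*Proof.* Note that $k\ge2$, and that the denominator is positive near $\zeta$ by Theorem 6. Along an edge of $\Pi_k\subset\Lambda(n,q)$, the ratio tends to $\cot(\pi/k)$. It remains to prove the upper bound.

Take $(P_j,\mu_j)\in\mathcal M(n,q)$ and $\lambda_j\in\sigma(P_j)$ with $\lambda_j\to\zeta$ and $\arg(\lambda_j/\zeta)\ne0$. Replace $\lambda_j$ by the outermost point of $\sigma(P_j)$ on its ray. This does not decrease the ratio, and by (A1) it makes $\lambda_j$ an approximate eigenvalue. Write
$$\lambda_j=\zeta(1+t_j\xi_j),\qquad t_j>0,\quad t_j\to0,\quad|\xi_j|=1.$$
Passing to a subsequence, assume $\xi_j\to\xi$. We show that
$$1+t\xi\in\Theta_k\quad\text{for some }t>0.\tag{10}$$
This suffices. Indeed, (10) implies $\operatorname{Re}\xi<0$, so the ratio tends to $|\operatorname{Im}\xi|/(-\operatorname{Re}\xi)$. By (A4), this limit is at most $\cot(\pi/k)$.

*Step 1: a limit with finite support.* Choose unit vectors $g_j$ with $\|P_jg_j-\lambda_jg_j\|_2\le t_j^2$, and put $f_j=P_jg_j/\|P_jg_j\|_2$. Then
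$$\|f_j\|_2=1,\qquad\sup_j\|f_j\|_q<\infty,\qquad\|P_jf_j-\lambda_jf_j\|_2=O(t_j^2).$$
Along a subsequence, the laws of $f_j$ converge weakly to a probability measure $\gamma$ on $\mathbb C$. By the $L^q$ bound, integrals of continuous functions of at most quadratic growth also converge. In particular, $\gamma$ has second moment one.

By (3), $\mathbb E|f_j(x_1)-\zeta f_j(x_0)|^2\to0$ for the $j$-th chain. So $\gamma$ is invariant under multiplication by $\zeta$. Moreover, for bounded Lipschitz $\varphi$, the difference $P_j[\varphi(f_j)]-\varphi(\zeta f_j)$ tends to zero in $L^2$ norm. Being uniformly bounded, it also tends to zero in $L^q$ norm. Hyperboundedness therefore passes to the limit:
$$\|\varphi\|_{L^q(\gamma)}\le n^\kappa\|\varphi\|_{L^2(\gamma)}.$$
Approximating indicators from below, we see that every open set of positive $\gamma$-measure has measure at least $1/n$. Thus $\gamma$ is supported on at most $n$ points.

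Let $Q\ne\{0\}$ be the convex hull of the support, which may be a segment or a point. If $b\ge2$, then $0$ is the average of a nontrivial orbit under $\zeta$, so it is not a vertex. The vertices then split into orbits of size $b$. Hence, for every $b$, the set $Q$ has at most $k$ vertices.

*Step 2: the direction $\xi$ points into $Q$.* Fix a vertex $v$ and a real linear functional $\ell$ whose maximum on $Q$ is attained only at $v$. Choose $c<\ell(v)$ larger than the values of $\ell$ at all other support points. The function
$$\Psi(z)=\sum_{l=0}^{b-1}\big(\ell(\zeta^lz)-c\big)_+^2$$
is convex, has a Lipschitz gradient, and satisfies $\Psi(\zeta z)=\Psi(z)$. Jensen's inequality, invariance of $\mu_j$ and convexity give
$$0\ge\int\big[\Psi(\bar\zeta P_jf_j)-\Psi(f_j)\big]d\mu_j\ge\int\nabla\Psi(f_j)\cdot(\bar\zeta P_jf_j-f_j)\,d\mu_j.$$
Here $\bar\zeta P_jf_j-f_j=t_j\xi_jf_j+O(t_j^2)$ in $L^2$. Divide by $t_j$, pass to the limit, and use the invariance of $\gamma$:
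$$0\ge\int\nabla\Psi(z)\cdot(\xi z)\,d\gamma(z)=2b\,\gamma(\{v\})\,(\ell(v)-c)\,\ell(\xi v).$$
So $\ell(\xi v)\le0$. Such functionals $\ell$ are dense in the normal cone of $Q$ at $v$. Hence $\xi v$ lies in the tangent cone at $v$.

Since $Q$ is a polytope, for small $t>0$ we have $(1+t\xi)v\in Q$ at every vertex $v$. Write each of these points as a convex combination of the vertices. The coefficients form a stochastic matrix of order at most $k$, and the list of vertices is a nonzero eigenvector with eigenvalue $1+t\xi$. This proves (10). ∎

## 4. Conclusion and Future Work

For locating eigenvalues, the quantity $n=\|P\|_{2\to q}^{1/\kappa}$ acts as a number of states. It determines exactly where the admissible region touches the unit circle and at what angles. Together with $\kappa$, it determines the distance to the circle and the worst resolvent norm everywhere else, up to absolute constants.

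We have not found the exact boundary of $\Lambda(n,q)$. Theorem 15 and Remark 14 show that finite cycles of length at most $n$ are optimal to first order at the corners, but not everywhere. It would be interesting to identify the extremal chains in between. We also leave open whether a transport-entropy inequality upgrades Corollary 8 to a Gaussian tail bound with the same dependence on $D(\theta)$.

## 5. Appendix

**Preliminaries.** We use four classical facts.

- **(A1)** Every boundary point $\lambda$ of the spectrum of a bounded operator $P$ is an approximate eigenvalue: $\inf_{\|f\|=1}\|Pf-\lambda f\|=0$. For a contraction, this applies to all spectral points of modulus one. For $z\notin\sigma(P)$, one has $\operatorname{dist}(z,\sigma(P))\ge\|(zI-P)^{-1}\|^{-1}$.
- **(A2)** (Dirichlet.) For real $\theta$ and an integer $m\ge1$, there are integers $a$ and $1\le b\le m$ with $|b\theta-a|\le1/(m+1)$.
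- **(A3)** (Nelson, 1973.) Let $\eta$ be standard Gaussian in $\mathbb R^d$. The operator $g\mapsto\mathbb E\,g(\rho x+\sqrt{1-\rho^2}\,\eta)$ has norm one from Gaussian $L^2$ to Gaussian $L^q$ when $\rho^2\le1/(q-1)$.
- **(A4)** (Dmitriev and Dynkin, 1946.) For $k\ge2$, every $\lambda\in\Theta_k$ satisfies $|\operatorname{Im}\lambda|\le\cot(\pi/k)\,(1-\operatorname{Re}\lambda)$.

**Lemma 16.** Let $x=\operatorname{dist}(\theta,\frac1k\mathbb Z)$. Then $\operatorname{dist}(e(\theta),\Pi_k)\le33x/k$. If $k\ge3$, then $\Pi_k$ contains a segment $[0,Re(\theta)]$ with $0<R\le1$ and $1-R\le33x/k$.

*Proof.* For $k\le2$, the nearest vertex is within $2\pi x\le33x/k$. For $k\ge3$, the ray through $e(\theta)$ leaves $\Pi_k$ at radius $R=\cos(\pi/k)/\cos(\pi/k-2\pi x)$, where $0\le2\pi x\le\pi/k$. The mean value theorem gives $1-R\le2\pi x\tan(\pi/k)\le6\sqrt3\,\pi x/k\le33x/k$. ∎
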